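# Beyond pair inequalities: Lower bounds on cutting and branching for ternary quadratic ratio problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far cuts and branching can improve the semidefinite programming (SDP) relaxation of de Meijer, Piccialli, Sotirov and Sudoso for maximizing $x^\top Ax/(x^\top x+1)$ over $\{0,\pm1\}^n$. For $1\le k,s\le n$, we add every valid inequality whose quadratic part has at most $k$ negative eigenvalues, involves at most $s$ variables, or has a nonpositive diagonal. Already for $k=1$, this includes all generalized triangle, RLT, split and non-standard split inequalities. We prove that the worst-case gap on bipartite graphs with signed weights is $\min\{(n/k)^{1/4},(n/s)^{1/2}\}$, up to polylogarithmic factors in $n$.

The lower bound persists under ternary branching on variables. Let $\alpha\ge2$, $k\le cn/(\alpha^4\ln^3\alpha)$ and $s\le cn/(\alpha^2\ln^2\alpha)$ for a small constant $c$. On some signed graph, certifying the optimum within a factor $\alpha$ takes $\exp(\Omega(n/(\alpha^2\ln\alpha)))$ nodes. Up to polylogarithmic factors in the exponent, as many nodes suffice without any cuts for every $A$ with zero diagonal.

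## 1 Introduction

Ternary quadratic problems ask for the best vector in $\{0,\pm1\}^n$ under a quadratic objective or a ratio of two quadratics. De Meijer, Piccialli, Sotirov and Sudoso [9] recently developed an SDP-based branch-and-bound (B&B) algorithm for these problems. They strengthen a basic relaxation by generalized triangle inequalities, by inequalities from the reformulation linearization technique (RLT), and by the split and non-standard split inequalities of [5, 6, 14]. They also compute all facets of the ternary polytope of order three. Their algorithm separates only a small part of these families. One may therefore hope for much better bounds from complete separation, or from the facets of larger ternary polytopes.

We examine this possibility for the ternary maximum-density problem of [9, Section 7.2],

$$
\operatorname{opt}(A):=\max_{x\in\{0,\pm1\}^n}\frac{x^\top Ax}{x^\top x+1},\tag{1.1}
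$$

where $A$ is symmetric with zero diagonal. The graph experiments for (1.1) in [9] use unsigned adjacency matrices. We allow weights of both signs, as does the general ratio model of that paper.

The closest earlier work is by Bhaskara, Charikar, Manokaran and Vijayaraghavan [3]. They use the denominator $x^\top x$, which changes the optimum by at most a factor two, and the SDP with the pair inequalities $|X_{ij}|\le X_{ii}$. For this relaxation they prove a gap of $\Omega(n^{1/4}/\sqrt{\ln n})$ on random signed bipartite graphs. Up to logarithmic factors, they also prove upper bounds of $n^{1/4}$ for bipartite instances and $n^{1/3}$ in general. They note that their relaxation is exact for nonnegative weights, so signs are necessary for a large gap.

Imposing all valid inequalities on small sets of variables is the idea of the exact subgraph hierarchy [1, 12]. Limitations of sparse inequalities are studied in [11] for polyhedra and in [4] for the positive semidefinite (PSD) cone. For lower bounds on B&B trees with linear relaxations, see [10]. Separating the split inequalities is strongly NP-hard [17]. Our lower bounds hold even when separation is free. We are not aware of earlier gap or tree-size lower bounds for (1.1) that allow all the cuts of [9].

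### Main results and outline

We consider three classes of valid inequalities, defined through their quadratic part. The first has at most $k\ge1$ negative eigenvalues, the second involves at most $s$ variables, and the third has a nonpositive diagonal. There is no restriction on the coefficients or on the number of inequalities. Each family of cuts named above lies in the first class with $k=1$ or in the third class.

Our main result, Theorem 4.5, gives a constant $c>0$ with the following property. Suppose that $\alpha\ge2$ and

$$
1\le k\le\frac{cn}{\alpha^4\ln^3\alpha},\qquad 1\le s\le\frac{cn}{\alpha^2\ln^2\alpha}.\tag{1.2}
$$

Then there is a signed bipartite graph on which the relaxation with all three classes exceeds $\alpha\operatorname{opt}(A)$. This remains true after any $cn/(\alpha^2\ln\alpha)$ variables are fixed to arbitrary ternary values. In particular, the exponent $1/4$ of the pair inequalities survives all cuts of [9] together with all valid inequalities on $\sqrt n$ variables. For constant $\alpha$, trees of size $2^{\Omega(n)}$ are needed even when $k$ and $s$ are small constant multiples of $n$.

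None of the three powers of $\alpha$ can be improved. Corollary 5.2 shows that the worst-case gap on bipartite instances is $\min\{(n/k)^{1/4},(n/s)^{1/2}\}$ up to polylogarithmic factors. Theorem 6.1 shows that, for $2\le\alpha\le\sqrt n$ and every zero-diagonal $A$, the basic relaxation certifies the factor $\alpha$ with $\exp(O(n\ln^2n/\alpha^2))$ nodes.

The instances are those of [3] with a variable aspect ratio, and our SDP solution is a diagonal perturbation of a multiple of theirs. The new part of the lower bound is the proof that this solution satisfies all three classes. For the first class, a fixed-point argument splits the solution into a convex combination of ternary solutions and a PSD matrix that annihilates the negative eigenspace of the cut.

Section 2 collects tools for the ternary polytope, and Section 3 defines the relaxations. Section 4 proves the lower bound and Section 5 the upper bound for bipartite instances. Section 6 treats B&B trees.

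### Notation

We write $[n]=\{1,\dots,n\}$, $\mathcal S^n$ for the symmetric matrices of order $n$, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. For $X\in\mathcal S^n$, $X_S$ is the principal submatrix on $S$, $X_{ST}$ is the submatrix with rows $S$ and columns $T$, and $\operatorname{off}(X)$ is $X$ with its diagonal set to zero. For a rectangular matrix $B$, $B_j$ is column $j$ and $B_T$ consists of the columns in $T$. We write $X^{\circ p}$ and $f[X]$ for entrywise powers and functions, and $t_+=\max\{t,0\}$. All hidden constants are absolute, and $n\ge2$.

## 2 Ternary PSD matrices and related polyhedra

In this section, we prove three facts about the polytope of [9] and its conic hull,

$$
\mathcal{IQ}^1_n:=\operatorname{conv}\{yy^\top:y\in\{0,\pm1\}^n\},\qquad \mathcal C_n:=\operatorname{cone}(\mathcal{IQ}^1_n).
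$$

The *independent rounding* of $z\in[-1,1]^n$ sets $y_i=\operatorname{sign}(z_i)$ with probability $|z_i|$ and $y_i=0$ otherwise, independently for all $i$. It satisfies $\mathbb E\,y_iy_j=z_iz_j$ for $i\ne j$ and $\mathbb E\,y_i^2=|z_i|$. Part (i) of the first lemma is the polyhedral form of the fixing argument in [9, Section 5.1].

**Lemma 2.1.** *(i) Increasing a diagonal entry of $Z\in\mathcal{IQ}^1_n$ to a value at most one preserves membership in $\mathcal{IQ}^1_n$.*

*(ii) If $z$ is a random vector in $[-1,1]^n$ and $\mathbb E|z_i|\le d_i\le1$ for all $i$, then $\operatorname{Diag}(d)+\operatorname{off}(\mathbb E\,zz^\top)\in\mathcal{IQ}^1_n$.*

*Proof.* If $y$ is ternary and $y_i=0$, the two matrices $(y\pm\mathbf e_i)(y\pm\mathbf e_i)^\top$ have average $yy^\top+\mathbf e_i\mathbf e_i^\top$. Thus $Z_{ii}$ can be replaced by one, and convexity gives (i). For (ii), round $z$ independently and apply (i). ∎

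We use Schur's inequality in the following form. If $E\succeq0$, then

$$
E^{\circ p}\succeq0,\qquad \|E^{\circ p}\|\le\big(\max_iE_{ii}\big)^{p-1}\|E\|\qquad(p\ge1).\tag{2.1}
$$

The next lemma adapts Krivine's idea [13] of inverting the rounding function entrywise.

**Lemma 2.2.** *Let $E\succeq0$, let $I_1,I_2$ partition its indices, with empty parts allowed, and let $0<\delta\le1$. Suppose that*

$$
\|E_{I_1}\|\le1,\qquad \|E_{I_2}\|\le1/\delta,\qquad E_{jj}\le\delta\quad(j\in I_2).
$$

*Then there is a random vector $z$ with entries in $[-1,1]$ such that $\operatorname{off}(\mathbb E\,zz^\top)=\operatorname{off}(E)/(2e)$ and $\mathbb E|z_j|\le\sqrt\delta$ for $j\in I_2$.*

*Proof.* Let $D$ be diagonal with entries $1$ on $I_1$ and $\delta$ on $I_2$. A PSD matrix with two diagonal blocks is at most twice its block-diagonal part in the PSD order. Hence (2.1) gives $0\preceq E^{\circ p}\preceq2D$ for $p\ge3$.

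All entries of $E$ lie in $[-1,1]$, and $\operatorname{arcsinh}t=t+\sum_{p\ge3}c_pt^p$ with $|c_p|\le1$ for $|t|<1$. Therefore

$$
\Sigma:=\operatorname{arcsinh}[E/2]+D/2\ \succeq\ E/2-\sum_{p\ge3}2^{-p}\cdot2D+D/2\ \succeq\ 0 .
$$

Moreover $\Sigma_{ii}\le D_{ii}$. Let $g$ be a centered Gaussian vector with covariance $\Sigma$, and put $z_i=e^{(\Sigma_{ii}-1)/2}\sin g_i$. Then $|z_i|\le1$ and $\mathbb E|z_i|\le\sqrt{D_{ii}}$. The identity

$$
\mathbb E[\sin g_i\sin g_j]=e^{-(\Sigma_{ii}+\Sigma_{jj})/2}\sinh\Sigma_{ij}
$$

gives $\mathbb E\,z_iz_j=E_{ij}/(2e)$ for $i\ne j$. ∎

The last lemma transfers an inhomogeneous bilinear inequality to the cone. It is needed only in Section 5.

**Lemma 2.3.** *Let $S,T\subseteq[n]$ be disjoint, let $a,b\ge0$, and let $B\in\mathbb R^{S\times T}$ satisfy $u^\top Bw\le a\|w\|_1+b$ for all ternary $u,w$. If $Z\in\mathcal C_{|S\cup T|}$ is indexed by $S\cup T$ and has diagonal entries at most $\delta>0$, then*

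$$
\langle B,Z_{ST}\rangle\le O\big(a\operatorname{tr}(Z_T)\ln n+b\,\delta\ln^2n\big).
$$

*Proof.* By scaling $Z$, assume that $\delta=1$. Write $Z=\sum_rt_ry_ry_r^\top$ with ternary $y_r$ and $0<t_r\le1$, repeating vectors if necessary. Let $\xi_r\in\{0,\pm1\}$ be independent and symmetric with $\mathbb E\,\xi_r^2=t_r$. Define

$$
z=\sum_r\xi_ry_r,\qquad \omega_i=\sum_r|\xi_r|\,|(y_r)_i|,\qquad \omega=\max_i\omega_i .
$$

Then $\mathbb E\,zz^\top=Z$ and $|z_i|\le\omega_i$. By independent rounding, the hypothesis extends to vectors with entries in $[-1,1]$. Consequently,

$$
z_S^\top Bz_T\le a\,\omega\sum_{j\in T}\omega_j+b\,\omega^2 .\tag{2.2}
$$

Each $\omega_i$ is a sum of independent Bernoulli variables with mean $Z_{ii}\le1$, so $\mathbb E\,e^{\omega_i}\le e^{e-1}$. A union bound gives $\mathbb E\,\omega^2=O(\ln^2n)$. Since $\mathbb E[\omega\mid\xi_r\ne0]\le1+\mathbb E\,\omega$, we also have $\mathbb E[\omega\,\omega_j]\le Z_{jj}(1+\mathbb E\,\omega)$. Now take expectations in (2.2). ∎

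## 3 SDP relaxation and three classes of valid inequalities

In this section, we define the relaxations and locate the cuts of [9] in them. The inequality

$$
\langle Q,X\rangle+a^\top x+a_0\ge0\qquad(Q\in\mathcal S^n)\tag{3.1}
$$

is *valid* if $q(x)=x^\top Qx+a^\top x+a_0$ is nonnegative on $\{0,\pm1\}^n$. Fix integers $1\le k,s\le n$. We call $Q$ *admissible* if it belongs to at least one of the following classes.

**Small index.** The matrix $Q$ has at most $k$ negative eigenvalues. The constraint $X\succeq xx^\top$, the bounds $X_{ii}\ge\pm x_i$ and all split inequalities need no negative eigenvalue. A product of two affine functions has at most one. This covers $X_{ii}\le1$, the pair inequalities and all non-standard split inequalities.

**Small support.** The matrix $Q$ has at most $s$ nonzero rows. These inequalities enforce $X_S\in\mathcal{IQ}^1_{|S|}$ for all $|S|\le s$. The case $s=3$ is discussed in [9, Section 4].

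**Nonpositive diagonal.** The matrix $Q$ satisfies $\operatorname{diag}(Q)\le0$. This covers the triangle, pentagonal and higher odd-gonal inequalities, the RLT inequalities and their generalizations in [9]. It also covers every valid inequality in the off-diagonal entries of the cut polytope.

Let $\mathcal R_{k,s}$ be the set of pairs $(x,X)$ that satisfy all valid inequalities with admissible $Q$. A *node* is a pair $(J,z)$, where $J\subseteq[n]$ is the set of fixed variables and $z\in\{0,\pm1\}^n$ vanishes outside $J$. Its bound is

$$
\beta_{k,s}(A;J,z):=\max\left\{\frac{\langle A,X\rangle}{\operatorname{tr}(X)+1}\ :\ (x,X)\in\mathcal R_{k,s},\ \ x_i=z_i,\ X_{ii}=|z_i|\ \ (i\in J)\right\}.\tag{3.2}
$$

We write $\beta_{k,s}(A)$ for the bound at the root, where $J=\emptyset$.

The direct relaxation of [9, Section 5.3] uses the scaled variables $(\rho,\rho x,\rho X)$. For (1.1), its constraints force $\rho>0$, and division by $\rho$ gives the objective in (3.2). Thus (3.2) is at least as strong as that relaxation with any of the above cuts.

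## 4 A lower bound on signed bipartite graphs

### 4.1 The instances

Let $1\le m\le n/2$, $N=n-m$ and $\ell=\ln(en/m)$. Partition $[n]$ into a set $H$ of size $m$ and a set $L$ of size $N$. Following [3], we take

$$
A=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad B\in\{\pm1\}^{H\times L}.
$$

**Lemma 4.1.** *There is an absolute constant $K\ge1$ such that some $B\in\{\pm1\}^{H\times L}$ satisfies*

$$
\|B\|^2\le KN,\qquad \|B_T\|^2\le K(m+\ell|T|)\quad\text{for all }T\subseteq L.\tag{4.1}
$$

*For such $B$ and $\nu:=3\sqrt{Km\ell}$, every ternary $x$ satisfies $|x^\top Ax|\le\nu\,x^\top x$. In particular, $\operatorname{opt}(A)\le\nu$.*

*Proof.* Choose $B$ uniformly at random. By [16, Theorem 4.4.5], there is an absolute constant $C$ such that an $m\times t$ matrix of independent uniform signs has norm larger than $C(\sqrt m+\sqrt t+r)$ with probability at most $2e^{-r^2}$. Take $r^2=t\ln(eN/t)+2t$. Since $\binom Nt\le(eN/t)^t$ and $\sum_{t\ge1}2e^{-2t}<1$, with positive probability

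$$
\|B_T\|^2\le3C^2\big(m+3t+t\ln(eN/t)\big)\qquad\text{whenever }|T|=t\ge1 .
$$

The case $t=N$ gives the first bound in (4.1). The second follows from $t\ln(eN/t)\le t\ell+t\ln(m/t)\le t\ell+m$.

Let $x=(u,w)$ be ternary, with $a=\|u\|_1\le m$ and $b=\|w\|_1$. Applying (4.1) to the support of $w$ gives

$$
|x^\top Ax|\le2\sqrt{Kab(m+\ell b)}\le2\sqrt{Km}\sqrt{ab}+2b\sqrt{Km\ell}\le\nu(a+b).\qquad∎
$$

### 4.2 A matrix that survives all admissible cuts

Fix $B$ as in Lemma 4.1. Throughout this subsection, we assume that

$$
8Kk\ell n\le m^2,\qquad s\ell\le m.\tag{4.2}
$$

In particular, $m\ge16$ and $N\le m^2$. Define

$$
\epsilon=\frac mN,\qquad\gamma=\frac1{\sqrt N},\qquad M=\begin{pmatrix}\mathbf I_m\\ \gamma B^\top\end{pmatrix},\qquad \Delta=\begin{pmatrix}\mathbf I_m&0\\0&\epsilon\mathbf I_N\end{pmatrix}.
$$

The diagonal part of $MM^\top$ is $\Delta$. For $m=\sqrt N$, the matrix $MM^\top$ is a multiple of the solution in [3].

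We say that $E\in\mathcal S^n$ has *cost at most* $\kappa>0$ if

$$
\Delta+\operatorname{off}(E)/\kappa\in\mathcal{IQ}^1_n .
$$

The polytope is convex and contains $\Delta$. Hence the condition is preserved when $\kappa$ increases, and costs are subadditive and positively homogeneous. Lemma 2.1(ii) gives two ways to bound a cost.

- **(R1)** If a random $z\in[-1,1]^n$ has $\mathbb E|z_j|\le\epsilon$ for $j\in L$, then $\mathbb E\,zz^\top$ has cost at most one.
- **(R2)** If a random $z\in[-1,1]^n$ vanishes on $H$, then $\epsilon\,\mathbb E\,zz^\top$ has cost at most one. To see this, multiply $z$ by an independent Bernoulli variable of mean $\epsilon$ and use (R1).

We first treat block-diagonal matrices, which need not be PSD.

**Lemma 4.2.** *Let $\kappa>0$. If $E\in\mathcal S^n$ satisfies $E_{HL}=0$, $\|E_H\|\le\kappa$ and $\|E_L\|\le\kappa\epsilon$, then $E$ has cost $O(\kappa)$.*

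*Proof.* The matrices $(E_H+\kappa\mathbf I)/(2\kappa)$ and $(E_L/\epsilon+\kappa\mathbf I)/(2\kappa)$ are PSD and have norm at most one. Apply Lemma 2.2 with $I_2=\emptyset$ to each, and extend the resulting vectors by zeros. Use (R1) for the first and (R2) for the second. ∎

For $T\subseteq L$, let $C^{(T)}\in\mathcal S^n$ agree with $\gamma A$ on $H\times T$ and $T\times H$, and vanish elsewhere.

**Lemma 4.3.** *If $|T|\le m/\ell$, then $C^{(T)}$ has cost $O(1)$.*

*Proof.* Let $t=|T|\ge1$. Then $t\le m$, and $\|B_T\|^2\le2Km$ by (4.1). Put $\phi=\gamma/\epsilon$, so that $\phi\le1$ and $\epsilon\phi^2=1/m$.

For $j\in T$, let $w_j\in\{0,\pm1\}$ be independent and symmetric with $\mathbb E\,w_j^2=\epsilon$. Set $w_j=0$ on $L\setminus T$, and

$$
u_i=\sin\Big(\phi\sum_{j\in T}B_{ij}w_j\Big)\qquad(i\in H).
$$

For real numbers $\psi_j$, we have $\mathbb E\cos(\sum_{j\in T}\psi_jw_j)=\prod_{j\in T}(1-\epsilon+\epsilon\cos\psi_j)$. For $j\in T$, this gives $\mathbb E\,u_iw_j=\kappa\gamma B_{ij}$, where

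$$
\kappa=\frac{\sin\phi}{\phi}\,(1-\epsilon+\epsilon\cos\phi)^{t-1}\ge\sin(1)\Big(1-\frac t{2m}\Big)\ge\frac25 .
$$

Define $\mu$ by $e^{-2\mu}=1-\epsilon+\epsilon\cos2\phi$. The right-hand side lies in $[1-2/m,1)$, so $0<\mu\le2/m$. If rows $i$ and $i'$ of $B_T$ differ in $d$ positions, then

$$
\mathbb E\,u_iu_{i'}=\tfrac12\big(e^{-2\mu d}-e^{-2\mu(t-d)}\big)=e^{-\mu t}\sinh\big(\mu(t-2d)\big).
$$

Thus $\mathbb E\,uu^\top=e^{-\mu t}\sinh[\mu B_TB_T^\top]$. Expanding $\sinh$ and using (2.1) yields $\|\mathbb E\,uu^\top\|\le\mu\|B_T\|^2\le4K$.

By (R1), the second-moment matrix of $(u,w)$ has cost at most one. Its $L$-block is diagonal, and Lemma 4.2 cancels its $H$-block at cost $O(1)$. The remaining off-diagonal part is $\kappa C^{(T)}$. ∎

The next proposition is the central step. Its matrix $W$ does not depend on the cut.

**Proposition 4.4.** *There is an absolute constant $\eta\in(0,1/4]$ such that, under (4.1) and (4.2), the matrix*

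$$
W:=\tfrac14\Delta+\eta MM^\top
$$

*has the following property. For each admissible $Q$ there is a $Z\in\mathcal{IQ}^1_n$ with $\langle Q,W\rangle\ge\langle Q,Z\rangle$.*

*Proof.* **Nonpositive diagonal.** We have $\|MM^\top\|\le1+K$. Lemmas 2.1 and 2.2, together with $\mathbf I\in\mathcal{IQ}^1_n$, show that $Z=\mathbf I+\eta\operatorname{off}(MM^\top)$ lies in $\mathcal{IQ}^1_n$ for $\eta\le1/(2e(1+K))$. The matrix $Z-W$ is diagonal and nonnegative, so $\langle Q,W\rangle\ge\langle Q,Z\rangle$.

For the other two classes, we construct $E\in\mathcal S^n$ such that

$$
\langle Q,MM^\top\rangle\ge\langle Q,E\rangle,\qquad |E_{ii}|\le\Delta_{ii}\ \ (i\in[n]),\qquad E\text{ has cost at most }C_0,\tag{4.3}
$$

where $C_0\ge1$ is absolute. This suffices when $\eta\le1/(8C_0)$. Indeed, $\eta C_0\Delta+\eta\operatorname{off}(E)$ lies in $\mathcal{IQ}^1_n$, because the polytope contains zero. By Lemma 2.1(i), so does $Z=\frac14\Delta+\eta E$.

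**Small support.** Let $T$ be the set of nonzero rows of $Q$ in $L$. Then $|T|\le s\le m/\ell$. Obtain $E$ from $MM^\top$ by setting the rows and columns in $L\setminus T$ to zero. The first two conditions in (4.3) are immediate. Moreover, $E-C^{(T)}$ is block diagonal with nonzero blocks $\mathbf I_m$ and $\gamma^2B_T^\top B_T$. The latter has norm at most $2K\epsilon$, so Lemmas 4.2 and 4.3 give the third condition.

**Small index.** Let the columns of $U\in\mathbb R^{n\times k}$ span the negative eigenspace of $Q$. Every $R\succeq0$ with $RU=0$ satisfies $\langle Q,R\rangle\ge0$. We subtract such a matrix from $MM^\top$ in three steps.

*Step 1: a fixed point.* Consider the compact convex set

$$
\mathcal P=\{\Pi\in\mathcal S^m:\ 0\preceq\Pi\preceq\mathbf I,\ \operatorname{tr}(\Pi)\le2k\}.
$$

For $\Pi\in\mathcal P$ and $j\in L$, define

$$
\theta_j=\min\Big\{1,\Big(\frac{2N}{m^2}B_j^\top\Pi B_j-1\Big)_+\Big\},\qquad\Theta=\operatorname{Diag}(\theta),\qquad M_\Pi=\begin{pmatrix}\mathbf I_m\\-\gamma\Theta B^\top\end{pmatrix}.
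$$

The weights $\theta_j$ mark the columns that are unusually aligned with $\Pi$. Let

$$
\Psi(\Pi)=\{\Pi'\in\mathcal P:\ (\mathbf I-\Pi')M^\top U=0,\ \ (\mathbf I-\Pi')M_\Pi^\top U=0\}.
$$

This set is convex. It contains the orthogonal projector onto the span of the $2k$ columns of $M^\top U$ and $M_\Pi^\top U$. The graph of $\Psi$ is closed, since $M_\Pi$ is continuous in $\Pi$. By Kakutani's theorem, there is a $\Pi\in\Psi(\Pi)$. For this $\Pi$, put

$$
R=M(\mathbf I-\Pi)M^\top+M_\Pi(\mathbf I-\Pi)M_\Pi^\top,
$$

$$
E=MM^\top-R=M\Pi M^\top-M_\Pi(\mathbf I-\Pi)M_\Pi^\top .
$$

Then $R\succeq0$ and $RU=0$, which gives the first condition in (4.3). The second holds because $E$ is a difference of two PSD matrices whose diagonals are at most that of $\Delta$.

*Step 2: few columns are marked.* Let $T=\{j:\theta_j>0\}$. For $j\in T$, we have $B_j^\top\Pi B_j>m^2/(2N)\ge4Kk\ell$. Hence

$$
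4Kk\ell|T|\le\langle\Pi,B_TB_T^\top\rangle\le2k\|B_T\|^2\le2Kk(m+\ell|T|).
$$

It follows that $|T|\le m/\ell$ and $\|B_T\|^2\le2Km$.

*Step 3: the cost of $E$.* Put $F=\gamma B\Theta$ and $G=\gamma B(\mathbf I-\Theta)$. If $\theta_j<1$, then $\gamma^2B_j^\top\Pi B_j\le\epsilon^2$, and otherwise $G_j=0$. Together with (4.1) and Step 2, this gives

$$
G_j^\top\Pi G_j\le\epsilon^2\quad(j\in L),\qquad\|G\|^2\le K,\qquad\|F\|^2\le2K\epsilon.\tag{4.4}
$$

The blocks of $E$ are

$$
E_H=2\Pi-\mathbf I,\qquad E_{HL}=\Pi G+F,\qquad E_L=(G+F)^\top\Pi(G+F)-F^\top(\mathbf I-\Pi)F .
$$

By expanding, we obtain $E=\frac12E_1+\frac12E_2+E_3+E_4$, where

$$
E_1=\begin{pmatrix}4\Pi&2\Pi G\\2G^\top\Pi&G^\top\Pi G\end{pmatrix},\qquad
E_2=\begin{pmatrix}0&0\\0&(G+2F)^\top\Pi(G+2F)\end{pmatrix},
$$

$$
E_3=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix},\qquad
E_4=-\begin{pmatrix}\mathbf I&0\\0&F^\top F\end{pmatrix}.
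$$

Each of these matrices has cost $O(1)$:

1. The matrix $E_1$ is PSD. By (4.4), Lemma 2.2 applies to $E_1/(4K)$ with $I_1=H$, $I_2=L$ and $\delta=\epsilon^2$. The resulting vector satisfies (R1).
2. The $L$-block of $E_2$ is PSD. Since $G+2F=\gamma B(\mathbf I+\Theta)$, its principal submatrix on $T$ has norm at most $4\gamma^2\|B_T\|^2\le8K\epsilon$. On $L\setminus T$ it agrees with $G^\top\Pi G$. After division by $8K\epsilon$, Lemma 2.2 therefore applies with $I_1=T$, $I_2=L\setminus T$ and $\delta=\epsilon$. Now use (R2).
3. The vector $\theta$ is a convex combination of indicators of subsets of $T$. Hence $E_3$ is a convex combination of matrices $C^{(T')}$ with $T'\subseteq T$, and Lemma 4.3 applies.
4. Lemma 4.2 and (4.4) apply to $E_4$.

This proves (4.3). ∎

### 4.3 The bound at a node

We now translate $W$ to an arbitrary node of small depth.

**Theorem 4.5.** *There is an absolute constant $c>0$ such that the following holds. Let $\alpha\ge2$ and let $n,k,s$ satisfy (1.2). Then there is a complete bipartite graph on $n$ vertices with edge weights $\pm1$ whose weighted adjacency matrix $A$ satisfies*

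$$
\beta_{k,s}(A;J,z)>\alpha\operatorname{opt}(A)\qquad\text{for every node }(J,z)\text{ with }|J|\le\frac{cn}{\alpha^2\ln\alpha}.
$$

*Proof.* **Parameters.** Choose an absolute constant $c_1\in(0,1]$ so small that $C_1:=3+2\ln(2e/c_1)$ satisfies $c_1C_1\le\eta^2/(648K)$. Set

$$
c=\frac{c_1^2}{32KC_1},\qquad m=\Big\lfloor\frac{c_1n}{\alpha^2\ln\alpha}\Big\rfloor .
$$

Since $k\ge1$, (1.2) implies $n/(\alpha^2\ln\alpha)\ge1/c$. Hence $c_1n/(2\alpha^2\ln\alpha)\le m\le n/2$ and $\ell\le C_1\ln\alpha$. These estimates and (1.2) give (4.2) and $|J|\le m/2$. They also give $m\ell\le c_1C_1n/\alpha^2$, and thus

$$
\eta\sqrt N\ge6\alpha\nu.\tag{4.5}
$$

Take $A$ from Lemma 4.1 and $W$ from Proposition 4.4.

**Feasibility.** Let $P$ be the diagonal projector onto the coordinates outside $J$, and put

$$
x=z,\qquad X=zz^\top+PWP .
$$

This pair respects the fixings. Consider a valid inequality (3.1) with admissible $Q$ and polynomial $q$. The matrix $PQP$ is also admissible. By Proposition 4.4, some ternary $y$ satisfies $\langle PQP,W\rangle\ge(Py)^\top Q(Py)$. The vectors $z\pm Py$ are ternary, so the left-hand side of (3.1) is

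$$
q(z)+\langle PQP,W\rangle\ \ge\ \tfrac12\big(q(z+Py)+q(z-Py)\big)\ \ge\ 0.\tag{4.6}
$$

Thus $(x,X)\in\mathcal R_{k,s}$.

**Objective value.** At least $m/2$ vertices of $H$ and $N/2$ vertices of $L$ are free. Each edge between free vertices contributes $2\eta\gamma$ to $\langle A,PWP\rangle$. Lemma 4.1 gives $z^\top Az\ge-\nu m/2$, so

$$
\langle A,X\rangle\ge\tfrac m2\big(\eta\sqrt N-\nu\big).
$$

Since $\operatorname{tr}(W)\le\frac12\operatorname{tr}(\Delta)=m$, we have $\operatorname{tr}(X)+1\le2m$. By (4.5), the ratio is at least $(6\alpha-1)\nu/4>\alpha\nu\ge\alpha\operatorname{opt}(A)$. ∎

**Remark 1.** Both vectors $z\pm Py$ in (4.6) respect the fixings. The theorem therefore also allows admissible cuts that are valid only at the current node.

## 5 An upper bound for bipartite instances

In this section, we show that both restrictions in (1.2) are necessary for bipartite instances, up to logarithmic factors. We call $A$ *bipartite* if its nonzero entries are edges of a bipartite graph. The weights may be arbitrary real numbers. Put

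$$
\Gamma:=\min\{(n/k)^{1/4},(n/s)^{1/2}\}.
$$

We use Grothendieck's inequality with constant two [13]; see also [2]. It states that for a real matrix $B$ and unit vectors $\mathbf u_i,\mathbf w_j$,

$$
\sum_{i,j}B_{ij}\langle\mathbf u_i,\mathbf w_j\rangle\le2\max_{\sigma_i,\sigma'_j\in\{\pm1\}}\sum_{i,j}B_{ij}\sigma_i\sigma'_j .
$$

In the proof below, the grouping by diagonal entries and the use of random signs to control column norms follow [3]. Sampling with symmetrization is a standard approach to cut norms of random submatrices; see [15].

**Theorem 5.1.** *For $1\le k,s\le n$, every bipartite $A\in\mathcal S^n$ satisfies $\beta_{k,s}(A)\le O(\Gamma\ln^3n)\operatorname{opt}(A)$.*

*Proof.* Assume that $A\neq0$ and scale so that $\operatorname{opt}(A)=1$. Let $(x,X)\in\mathcal R_{k,s}$ and $\tau=\operatorname{tr}(X)$. We may assume that $\tau>0$. Order the indices so that the diagonal of $X$ is nonincreasing. Then $X_{ii}\le\tau/i$.

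Let $V_1,V_2$ be the sides of the bipartition. As $h$ ranges over the powers of two up to $n$, the pairs across the bipartition are partitioned into the blocks

$$
(V_1\cap[h,2h))\times(V_2\cap[h,n]),\qquad(V_2\cap[h,2h))\times(V_1\cap[2h,n]).
$$

Fix one block $H\times L$ and put $B=A_{HL}$. Then $|H|\le h$, and $X_{ii}\le\tau/h$ on $H\cup L$. There are $O(\ln n)$ blocks, so it suffices to show that

$$
\langle B,X_{HL}\rangle\le O(\Gamma\ln^2n)\,\tau.\tag{5.1}
$$

For ternary $u,w$, the normalization gives $2|u^\top Bw|\le\|u\|_1+\|w\|_1+1$, and hence

$$
|u^\top Bw|\le\|u\|_1+\|w\|_1.\tag{5.2}
$$

By independent rounding and scaling, all real $u,w$ satisfy $|u^\top Bw|\le\|u\|_1\|w\|_\infty+\|u\|_\infty\|w\|_1$. For vectors $\mathbf u_i,\mathbf w_j$ of lengths $a_i,b_j$, Grothendieck's inequality now gives

$$
\sum_{i,j}B_{ij}\langle\mathbf u_i,\mathbf w_j\rangle\le2\big(\|a\|_1\|b\|_\infty+\|a\|_\infty\|b\|_1\big).\tag{5.3}
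$$

Applying (5.3) to Gram vectors of $X$ and using the Cauchy–Schwarz inequality, we obtain

$$
\langle B_T,X_{HT}\rangle\le2\tau\sqrt{(|H|+|T|)/h}\qquad\text{for all }T\subseteq L.\tag{5.4}
$$

We prove (5.1) for each of the two terms in $\Gamma$.

**Small support.** If $h>s/2$, then (5.4) gives the bound $O(\sqrt{n/s})\,\tau$. Otherwise, partition $L$ into $r\le3n/s$ sets $T_1,\dots,T_r$ of size at most $\lceil s/2\rceil$. Let

$$
b_t=\max\{u^\top B_{T_t}w-2\sqrt r\,\|w\|_1:\ u,w\text{ ternary}\}\ge0,
$$

and let $(u^t,w^t)$ attain the maximum. Apply (5.3) to $\mathbf u_i=(u^1_i,\dots,u^r_i)$ and to $\mathbf w_j=w^t_j\mathbf e_t$ for $j\in T_t$. This gives

$$
\sum_t(u^t)^\top B_{T_t}w^t\le2h\sqrt r+2\sqrt r\sum_t\|w^t\|_1,
$$

so $\sum_tb_t\le2h\sqrt r$. Since $|H\cup T_t|\le s$, each $X_{H\cup T_t}$ lies in the ternary cone. Apply Lemma 2.3 with $a=2\sqrt r$, $b=b_t$ and $\delta=\tau/h$, and sum over $t$. The result is $\langle B,X_{HL}\rangle\le O(\sqrt{n/s}\,\ln^2n)\,\tau$.

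**Small index.** If $h\ge\sqrt{nk}$, then (5.4) gives the bound $2(n/k)^{1/4}\tau$. Otherwise $p:=\lceil h/k\rceil\le2\sqrt{n/k}$, and we prove the bound $O(\sqrt p\,\ln^2n)\,\tau$.

*Step 1: long columns and large entries.* By (5.2), every $u\in\{\pm1\}^H$ satisfies $\sum_j(|u^\top B_j|-1)_+\le h$. For uniform $u$, Khintchine's inequality gives $\mathbb E|u^\top B_j|\ge\|B_j\|/\sqrt3$. Thus at most $h$ columns have norm larger than four. By (5.4), they contribute at most $3\tau$. Remove them from $L$.

Write $B=B'+B''$, where $B'$ contains the entries of absolute value larger than $1/\sqrt p$. Each column of $B'$ has $\ell_1$-norm at most $16\sqrt p$. The pair inequalities therefore give $\langle B',X_{HL}\rangle\le16\sqrt p\,\tau$. By (5.2),

$$
\|B''w\|_1\le h+17\sqrt p\,\|w\|_1\qquad\text{for ternary }w.\tag{5.5}
$$

*Step 2: any $k$ rows are exact.* Let $S\subseteq H$ with $|S|\le k$. We claim that some $Z$ in the ternary cone on $S\cup L$ satisfies $Z_{SL}=X_{SL}$ and $Z_{ii}\le X_{ii}$ for all $i\in S\cup L$.

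Otherwise, $X_{S\cup L}$ lies outside the polyhedral cone

$$
\mathcal C_{|S\cup L|}+\{R:\ R_{SL}=0,\ \operatorname{diag}(R)\ge0\}.
$$

A separating matrix $Q$ defines a valid inequality $\langle Q,X\rangle\ge0$ that $X$ violates. Its diagonal is nonnegative, and its other nonzero entries lie in the blocks $S\times L$ and $L\times S$. Extended by zeros, $Q$ is PSD on the subspace $\{x:x_S=0\}$. It thus has at most $k$ negative eigenvalues, a contradiction.

*Step 3: sampling rows.* Pad $B''$ with zero rows and divide the rows into $k$ groups of size $p$. Choose one row $i_t$ uniformly and independently from each group, and let $S$ consist of the chosen original rows. Put

$$
\lambda=16+\ln(4n),\qquad a=\frac{17+2\lambda}{\sqrt p},\qquad b_S=\max_{w\text{ ternary}}\Big(\sum_{t=1}^k|(B''w)_{i_t}|-a\|w\|_1\Big)\ge0 .
$$

For fixed $w$, the sum has mean $\|B''w\|_1/p$. Use (5.5), compare with an independent copy of the sample, and introduce independent uniform signs $\sigma_t$. This gives

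$$
\mathbb E\,b_S\le\frac hp+2\,\mathbb E\max_w\Big(\sum_t\sigma_t|(B''w)_{i_t}|-\frac\lambda{\sqrt p}\|w\|_1\Big).
$$

For functions $f,g$ on a finite set and a uniform sign $\sigma$, we have $\mathbb E\max(f+\sigma|g|)\le\mathbb E\max(f+\sigma g)$. This contraction principle follows from $|g(w)|-|g(w')|\le|g(w)-g(w')|$. Applying it to one sign at a time removes the absolute values. Maximizing over $w$ then yields

$$
\mathbb E\,b_S\le\frac hp+\frac2{\sqrt p}\sum_{j\in L}\mathbb E(|\zeta_j|-\lambda)_+,\qquad\zeta_j=\sqrt p\sum_t\sigma_tB''_{i_tj}.
$$

The summands of $\zeta_j$ are independent, symmetric and bounded by one in absolute value, with total variance at most $16$. Since $\cosh t\le1+t^2$ on $[-1,1]$, we get $\mathbb E\,e^{\pm\zeta_j}\le e^{16}$. Hence $\mathbb E(|\zeta_j|-\lambda)_+\le2e^{16-\lambda}=1/(2n)$, and $\mathbb E\,b_S\le2h/\sqrt p$.

Finally, apply Lemma 2.3 with $\delta=\tau/h$ to the rows $S$ of $B''$ and the matrix $Z$ of Step 2. Each row is chosen with probability $1/p$, so

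$$
\langle B'',X_{HL}\rangle\le p\cdot O\Big(a\tau\ln n+\frac\tau h\,\mathbb E[b_S]\ln^2n\Big)=O(\sqrt p\,\ln^2n)\,\tau .\qquad∎
$$

Combining the two theorems determines the worst-case gap up to logarithmic factors.

**Corollary 5.2.** *For $1\le k,s\le n$, the supremum of $\beta_{k,s}(A)/\operatorname{opt}(A)$ over nonzero bipartite $A\in\mathcal S^n$ is $\Omega(\Gamma/\ln(e\Gamma))$ and $O(\Gamma\ln^3n)$.*

*Proof.* The upper bound is Theorem 5.1. For the lower bound, let $\alpha=c'\Gamma/\ln(e\Gamma)$ with a small absolute constant $c'$. If $\alpha<2$, the claim holds because the gap is at least one. Otherwise $\alpha\ln\alpha\le c'\Gamma$, which implies (1.2), and Theorem 4.5 applies at the root. ∎

**Remark 2.** For $k=1$, the exponent of the gap stays at $1/4$ throughout the range $s\le\sqrt n$. In contrast, $k=s=\lfloor\sqrt n\rfloor$ lowers it to $1/8$. On bipartite instances, dense cuts with few negative eigenvalues are thus polynomially stronger than cuts on the same number of variables. We do not know whether Theorem 5.1 extends to non-bipartite instances for all $k$ and $s$.

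## 6 The size of SDP-based branch-and-bound trees

We consider the ternary branching of [9, Section 6.3]. An internal node selects a free variable $x_i$, by an arbitrary rule, and has three children, one for each value of $x_i$. A tree *certifies the factor $\alpha$* if the bound at every leaf is at most $\alpha\operatorname{opt}(A)$. A run that prunes by bound and proves its incumbent to be within a factor $\alpha$ produces such a tree, whatever primal heuristic it uses.

The *basic bound* is (3.2) with $\mathcal R_{k,s}$ replaced by the constraints $X\succeq xx^\top$ and $|x_i|\le X_{ii}\le1$. Part (ii) below uses Gaussian rounding as in [7].

**Theorem 6.1.** *(i) Let $\alpha\ge2$ and let $n,k,s$ satisfy (1.2). For the instance of Theorem 4.5, every tree that certifies the factor $\alpha$ with the bounds $\beta_{k,s}$ has at least $3^{cn/(\alpha^2\ln\alpha)}$ leaves.*

*(ii) Let $2\le\alpha\le\sqrt n$. For every $A\in\mathcal S^n$ with zero diagonal, some tree with $\exp(O(n\ln^2n/\alpha^2))$ leaves certifies the factor $\alpha$ with the basic bound.*

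*Proof.* (i) By Theorem 4.5, every node of depth at most $cn/(\alpha^2\ln\alpha)$ has three children.

(ii) Every ternary $y$ satisfies $y^\top Ay\le2\operatorname{opt}(A)\|y\|_1$. Since $A$ has zero diagonal, independent rounding and scaling give

$$
g^\top Ag\le2\operatorname{opt}(A)\,\|g\|_\infty\|g\|_1\qquad(g\in\mathbb R^n).
$$

Consider a node at which $t\ge1$ variables are fixed to nonzero values, and a feasible $X$ at that node. Then $\operatorname{tr}(X)\ge t$. Let $g$ be centered Gaussian with covariance $X$. Since $X_{ii}\le1$, we have $\mathbb E\|g\|_\infty^2=O(\ln n)$. Also $\mathbb E\|g\|_1^2\le n\operatorname{tr}(X)$. By the Cauchy–Schwarz inequality,

$$
\langle A,X\rangle\le C\operatorname{opt}(A)\sqrt{\frac{n\ln n}{t}}\ \operatorname{tr}(X)
$$

for an absolute constant $C$.

Take $t=\lceil C^2n\ln n/\alpha^2\rceil$. Branch on $x_1,x_2,\dots$ in order, and stop when $t$ fixed variables are nonzero or all variables are fixed. In the first case, the bound is at most $\alpha\operatorname{opt}(A)$. In the second, $X-zz^\top$ is PSD with zero diagonal, so $X=zz^\top$ and the bound is at most $\operatorname{opt}(A)$. Each leaf is determined by a ternary vector with at most $t$ nonzero entries. There are at most $(2n+1)^t$ such vectors. ∎

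**Remark 3.** The lower bound also applies to the parametric approach of [9, Section 5.3], which is based on Dinkelbach's method [8]. Even from an optimal starting point, that approach must prove that $\lambda(x^\top x+1)-x^\top Ax$ has minimum zero for $\lambda=\operatorname{opt}(A)$. The diagonal of this objective is positive, so the fixing rule of [9, Section 5.1] does not apply. The points from Theorem 4.5 have negative objective value in the relaxation of this subproblem. Hence this one subproblem already needs the number of leaves in Theorem 6.1(i).
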